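# Smoothing methods with the fewest limiting stationary points: tame Lipschitz functions in dimension $d\ne5$ and stochastic second-order-cone complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for smoothing methods usually conclude that limit points are Clarke stationary. This paper determines how much more a smoothing method can guarantee. We first show that, for a continuous function $f$ on $\mathbb R^d$, every point at which the weak slope of $f$ or of $-f$ vanishes is a limit of approximate stationary points of every smoothing of $f$. Our main result is the converse. Suppose that $d\neq5$ and that $f$ is a $C^1$ function of a locally Lipschitz map definable in an o-minimal structure, for instance a semialgebraic map. Then $f$ has a $C^\infty$ smoothing with no other such limit points. The proof uses the h-cobordism theorem. It gives existence only, and the approximating functions need not be equi-Lipschitz. We then consider the expected residual minimization (ERM) model of stochastic second-order-cone complementarity problems, with $C^1$ data and a compact sample space. In every dimension, the smoothing sample average approximation method attains this smallest limit set with probability one. Finally, examples show that the set can be strictly smaller than the Clarke stationary set, and that both weak slopes are needed.

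**MSC:** 49J52; 90C33; 90C15; 57R80

**Keywords:** Smoothing method; Weak slope; Gradient consistency; Second-order-cone; Sample average approximation; h-cobordism

## 1 Introduction

For $n\ge1$, let
$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$$
be the second-order-cone, and let $\mathcal K\subset\mathbb R^n$ be a Cartesian product of such cones. Given a mapping $F$ and a random vector $\xi$ with values in $\Omega$, the stochastic second-order-cone complementarity problem asks for $w=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ with
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad\langle x,y\rangle=0,\qquad F(w,\xi)=0\quad\text{almost surely}.$$
This system is usually inconsistent. Following the ERM approach of Chen and Fukushima [2], Luo and Zhang [1] minimize
$$\theta(w)=\mathbb E\|F(w,\xi)\|^2+\|\phi_0(x,y)\|^2.\tag{1.1}$$
They approximate $\theta$ by
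$$\theta_k(w)=\frac1{N_k}\sum_{i=1}^{N_k}\|F(w,\xi^i)\|^2+\|\phi_{\mu_k}(x,y)\|^2,\tag{1.2}$$
where the $\xi^i$ are independent copies of $\xi$, $N_k\to\infty$ and $\mu_k\to0^+$. Here
$$\phi_\mu(x,y)=x-p_\mu(x-y),\qquad p_\mu(s)=\tfrac12\big(s+(s^2+4\mu^2e)^{1/2}\big),$$
so that $\phi_0$ is the natural residual and $\phi_\mu$ is its usual smoothing [3, 4]. It is proved in [1] that limits of stationary points of (1.2) are weak stationary for (1.1). This means that $0\in\partial\theta$, where $\partial$ is the Clarke subdifferential.

Conclusions of this kind are standard for smoothing methods. However, a Clarke stationary point may be neither an extremum nor a saddle point in any topological sense. We therefore ask which limit points are forced by the function itself, and which can be avoided by a better smoothing.

Earlier work bounds the answer from two sides. On one side, gradient consistency confines the limit points to the Clarke stationary set [5, 6]. Mollification has this property [7], and further results on limits of gradients appear in [8, 9]. On the other side, the limiting gradients of any smoothing include the limiting subdifferential [12]. Vichery [13] showed that they include a larger, homologically defined subdifferential. He also gave a smoothing whose limiting gradients omit a Clarke subgradient. Sets of limiting gradients go back to the derivate containers of Warga [10], whose intersection was used by Frankowska [11]. We know of no result that closes the gap between the two bounds for a general class of functions.

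Our answer uses the weak slope $|df|$ of metric critical point theory [14–16]. Put
$$\operatorname{Crit}f=\{w:\ |df|(w)=0\ \text{ or }\ |d(-f)|(w)=0\}.$$
For continuous $f$, no smoothing avoids any point of this set (Theorem 2.1). This direction is elementary. The main result, Theorem 3.1, is that one smoothing avoids all other points. It assumes that $f$ is a $C^1$ function of a definable locally Lipschitz map on $\mathbb R^d$, with $d\ne5$.

For the model (1.1), with $C^1$ data and compact $\Omega$, we show in every dimension that (1.2) is such a smoothing with probability one (Theorem 4.1). The closest precedents for this application are the critical point theory for scalar complementarity constraints in [17] and the smoothing analysis for symmetric cones in [18].

Squares, square roots and inverses of vectors refer to the blockwise Jordan product $x\circ y=(x^Ty,\,x_1y_2+y_1x_2)$, whose unit is $e$. We write $s_+=p_0(s)$ for the projection of $s$ onto the cone, and $s_-=(-s)_+$. The local Lipschitz modulus of $\psi$ at $w$ is $\operatorname{lip}\psi(w)$, and $\operatorname{bd}$ denotes the boundary. Finally, $f^\delta$ is the convolution of $f$ with a smooth probability density supported in the ball of radius $\delta$.

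Section 2 gives the preliminaries and the lower bound. Section 3 constructs the optimal smoothing, and Sect. 4 treats the ERM model. Examples follow in Sect. 5 and conclusions in Sect. 6.

## 2 Smoothing approximations and their limit points

**Definition 2.1** A *smoothing* of a continuous function $f:\mathbb R^d\to\mathbb R$ is a sequence of $C^1$ functions $f_k$ converging to $f$ uniformly on compact sets. Its *limit set* is
$$\mathcal L(f_k)=\Big\{\bar w:\ \liminf_{k\to\infty,\ w\to\bar w}\|\nabla f_k(w)\|=0\Big\}.$$

Thus $\mathcal L(f_k)$ consists of all accumulation points of sequences $w^k$ that solve the equations $\nabla f_k=0$, along a subsequence, with tolerances tending to zero.

**Definition 2.2** [14] The *weak slope* $|df|(\bar w)$ is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:B(\bar w,\delta)\times[0,\delta]\to\mathbb R^d$ with
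$$\|H(w,t)-w\|\le t,\qquad f(H(w,t))\le f(w)-\sigma t.\tag{2.1}$$

We put $\sigma_f=\min\{|df|,|d(-f)|\}$, so that $\operatorname{Crit}f=\{\sigma_f=0\}$. For locally Lipschitz $f$, we also put $c_f(w)=\operatorname{dist}(0,\partial f(w))$. The following facts are standard.

**Lemma 2.1** [7, 14, 19] *Let $f$ and $\psi$ be locally Lipschitz.*

(a) *The functions $c_f$ and $\sigma_f$ are lower semicontinuous, and $c_f\le\sigma_f\le\operatorname{lip}f$.*

(b) *Adding $\psi$ to $f$ changes each of $c_f(w)$, $|df|(w)$ and $|d(-f)|(w)$ by at most $\operatorname{lip}\psi(w)$.*

(c) *Let $C$ be compact. If an open set contains all pairs $(w,\zeta)$ with $w\in C$ and $\zeta\in\partial f(w)$, then for all small $\delta$ it contains all pairs $(w,\nabla f^\delta(w))$ with $w\in C$.*

We fix an o-minimal expansion of the real field and call its sets and maps *definable*. The reader may take this to mean semialgebraic. We use definable choice, the monotonicity theorem, the fibre dimension formula and Hardt's triviality theorem [20].

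**Definition 2.3** A function $f$ on $\mathbb R^d$ is *admissible* if $f=\Gamma\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R^m$ is definable and locally Lipschitz, and $\Gamma:\mathbb R^m\to\mathbb R$ is $C^1$.

This class contains every sum of a $C^1$ function and a definable locally Lipschitz function.

**Lemma 2.2** [21] *Given finitely many definable sets and definable locally Lipschitz functions on $\mathbb R^d$, there is a finite partition of $\mathbb R^d$ into definable $C^1$ submanifolds, called strata, with the following properties.*

(a) *Each given set is a union of strata, and the frontier of a stratum is a union of strata of lower dimension.*

(b) *Each given function $\varphi$ is $C^1$ on each stratum $S$. For $w\in S$, every element of $\partial\varphi(w)$ has orthogonal projection $\nabla_S\varphi(w)$ onto $T_wS$.*

Here $\nabla_S\varphi$ is the gradient of $\varphi|_S$. In particular, $c_\varphi\ge\|\nabla_S\varphi\|$ on $S$.

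The restriction $d\ne5$ comes only from the next classical fact.

**Lemma 2.3** *Let $d\ne5$. Let $M$ be a compact smooth $d$-manifold with corners, whose boundary consists of two disjoint faces $W_-,W_+$ and a side $\Sigma$ joining their boundaries. Suppose that $W_\pm$ are contractible and that $M$, with its corners rounded, is diffeomorphic to a disc. Let $g:\operatorname{bd}M\to[-\tau,\tau]$ equal $\pm\tau$ on $W_\pm$ and be a smooth submersion on $\Sigma$. Then $g$ extends to a smooth function $T:M\to[-\tau,\tau]$ without critical points.*

*Proof* The submersion gives a product structure $\Sigma\cong\operatorname{bd}W_-\times[-\tau,\tau]$ in which $g$ is the second coordinate. It suffices to extend this to a product structure $M\cong W_-\times[-\tau,\tau]$.

The relative h-cobordism theorem [22] states that a simply connected smooth h-cobordism of dimension at least six, with a product structure on its side, is a product extending that structure. Since $M$ and $W_\pm$ are contractible, this settles $d\ge6$.

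The case $d=1$ is trivial. For $2\le d\le4$, the face $W_-$ is a compact contractible domain in a sphere of dimension at most three. It is therefore a disc; for $d=4$ this is Alexander's theorem [23]. Hence $W_-\cup\Sigma$ is a disc in the boundary of the disc $M$. By the disc theorem [24], its identification with the bottom and side of $W_-\times[-\tau,\tau]$ extends over $M$. □

We now show that the points of $\operatorname{Crit}f$ cannot be avoided.

**Theorem 2.1** *Let $\{f_k\}$ be a smoothing of a continuous function $f$. For every $\bar w$,*
$$\liminf_{k\to\infty,\ w\to\bar w}\|\nabla f_k(w)\|\le\sigma_f(\bar w).\tag{2.2}$$
*If $\bar w\in\operatorname{Crit}f$, there are points $w^k\to\bar w$ with $\nabla f_k(w^k)\to0$.*

*Proof* Let $0<\sigma'<\sigma$, with $\sigma$ smaller than the left side of (2.2). There is a closed ball $B$ of radius $2\delta$ about $\bar w$ on which $\|\nabla f_k\|>\sigma$ for all large $k$. A partition of unity gives smooth vector fields $X_k$ with $\|X_k\|\le1$ and $\langle\nabla f_k,X_k\rangle<-\sigma$ on $B$. Let $\Theta_k^t$ be their flows.

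Put $t_j=2^{-j}\delta$. After passing to a subsequence and renumbering, we may assume that
$$\sup_B|f_j-f|\le(\sigma-\sigma')t_{j+1}/4,\qquad j\ge0.$$
For $t\in[t_{j+1},t_j]$, put $\alpha=t/t_{j+1}-1$ and
$$H(w,t)=\Theta_j^{\alpha t}\big(\Theta_{j+1}^{(1-\alpha)t}(w)\big),\qquad H(w,0)=w.$$
These definitions agree at the times $t_j$, and $\|H(w,t)-w\|\le t$. Hence $H$ is continuous. For $w\in B(\bar w,\delta)$, we have
$$f(H(w,t))\le f(w)-\sigma t+(\sigma-\sigma')t_{j+1}\le f(w)-\sigma't.$$
Thus $|df|(\bar w)\ge\sigma'$. The same argument applies to $-f$, which proves (2.2).

Now let $\sigma_f(\bar w)=0$ and $\varepsilon>0$. Since (2.2) holds for every subsequence, for all large $k$ there is $w\in B(\bar w,\varepsilon)$ with $\|\nabla f_k(w)\|<\varepsilon$. A diagonal choice gives $w^k$. □

## 3 Construction of an optimal smoothing

The construction has three stages. We first roughen $f$, so that its Clarke gradients are bounded away from zero outside a few very small balls. We next remove the stationary points inside these balls, with no control on the size of the gradient. We finally shrink the balls by a nonexpansive diffeomorphism, which makes the gradient large inside them and does not decrease it elsewhere.

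Call a set *$\varepsilon$-small* if it is a finite union of open balls whose radii sum to at most $\varepsilon$. Put $\kappa_0=1$ and $\kappa_j=\kappa_{j-1}^2/128$. It is essential in the next lemma that $\kappa_j$ depends on neither the function nor $\varepsilon$.

**Lemma 3.1** *Let $\varphi$ be definable and locally Lipschitz on $\mathbb R^d$. Let $A$ be compact and definable with $\dim A\le j$, and let $\lambda,\varepsilon>0$. There are a definable function $\psi$ and an $\varepsilon$-small set $E$ such that*

(a) *$\psi$ is $\lambda$-Lipschitz, $|\psi|\le\varepsilon$, and $\psi=0$ outside the $\varepsilon$-neighbourhood of $A$;*

(b) *$c_{\varphi+\psi}>\kappa_j\lambda$ on $A\setminus E$.*

*Proof* We use induction on $j$. If $j=0$, then $A$ is finite, and we take $\psi=0$ and $E\supset A$. For $j\ge1$, put
$$\kappa=\kappa_{j-1},\qquad\lambda_1=\lambda/2,\qquad\lambda_2=\kappa\lambda_1/4,\qquad\lambda_3=\lambda_2/8.$$

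*Step 1.* Stratify $A$, and let $A'$ be the union of its strata of dimension less than $j$. Then $A'$ is compact, and $N=A\setminus A'$ is a $j$-dimensional $C^1$ submanifold or is empty. Apply the induction hypothesis to $(\varphi,A',\lambda_1,\varepsilon/3)$, obtaining $\psi_1$ and $E_1$. Put $\varphi_1=\varphi+\psi_1$ and
$$C=\{w\in A\setminus E_1:\ c_{\varphi_1}(w)\le\kappa\lambda_1\}.$$
This set is compact, definable and contained in $N$. If it is empty, we are done.

*Step 2.* Since $C$ is a compact subset of a $C^1$ submanifold, there is $\eta>0$ with the following property. For distinct $w,v\in C$ with $\|w-v\|\le\eta$, the projection of $(w-v)/\|w-v\|$ onto $T_wN$ has length at least $3/4$. We also require $\eta\le\varepsilon/3$ and $\lambda_2\eta\le\varepsilon/3$.

Let $Z$ be the union of a finite $\eta/2$-net in $C$ and the closure of
$$\{w\in C:\ \nabla_N\varphi_1(w)\text{ exists and has norm at least }\lambda_2/2\}.$$
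Then $Z$ is a compact definable subset of $C$. Put
$$\psi_2=\lambda_2\max\{0,\ \eta-\operatorname{dist}(\cdot,Z)\},\qquad\varphi_2=\varphi_1+\psi_2.$$
Apply Lemma 2.2 to $C,Z,\varphi_1,\varphi_2$. Let $S\subset C$ be a stratum of dimension $j$, so that $S$ is open in $N$.

If $S\subset Z$, then $\psi_2$ is constant on $S$. Since the net is finite and $\nabla_S\varphi_1$ is continuous, we have $\|\nabla_S\varphi_1\|\ge\lambda_2/2$ on $S$.

If $S\cap Z=\emptyset$, then $\|\nabla_S\varphi_1\|<\lambda_2/2$ on $S$. For $w\in S$, let $v$ be a nearest point of $Z$, so that $0<\|w-v\|\le\eta/2$. We have $\operatorname{dist}(\cdot,Z)\le\|\cdot-v\|$, with equality at $w$. These two functions therefore have the same gradient along $S$ at $w$. It follows that $\|\nabla_S\psi_2(w)\|\ge3\lambda_2/4$.

In both cases $\|\nabla_S\varphi_2\|\ge\lambda_2/4$. Hence
$$c_{\varphi_2}\ge\lambda_2/4\quad\text{on }C\setminus A'',$$
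where $A''$ is the union of the strata in $C$ of dimension less than $j$. This set is compact.

*Step 3.* Apply the induction hypothesis to $(\varphi_2,A'',\lambda_3,\varepsilon/3)$, obtaining $\psi_3$ and $E_3$. Put $\psi=\psi_1+\psi_2+\psi_3$ and $E=E_1\cup E_3$. Then (a) holds. For $w\in A\setminus E$, Lemma 2.1(b) gives
$$c_{\varphi+\psi}(w)\ge\begin{cases}\kappa\lambda_1-\lambda_2-\lambda_3,&w\notin C,\\ \lambda_2/4-\lambda_3,&w\in C\setminus A'',\\ \kappa\lambda_3,&w\in A''.\end{cases}$$
Each of these numbers is at least $\kappa\lambda_3=2\kappa_j\lambda$. □

The next lemma removes an isolated stationary point. Its first and third steps adapt Milnor's curve selection and vector field arguments [25] to Clarke gradients.

**Lemma 3.2** *Let $d\ne5$, and let $\varphi$ be definable and locally Lipschitz on $\mathbb R^d$. Let $p$ be an isolated zero of $c_\varphi$ with $\sigma_\varphi(p)>0$, and let $\varepsilon>0$. Every sufficiently small closed ball $B$ about $p$ has the following property. For all sufficiently small $\delta$, there is a locally Lipschitz function $\tilde g$ with*
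$$\tilde g=\varphi^\delta\ \text{ outside }B,\qquad|\tilde g-\varphi^\delta|\le\varepsilon,\qquad c_{\tilde g}>0\ \text{ on }B.$$

*Proof* We may assume that $p=0$ and $\varphi(0)=0$. Let $r$ be the radius of $B$.

*Step 1.* We claim that, for small $r$,
$$w\in B\setminus\{0\},\quad\beta w\in\partial\varphi(w)\quad\Longrightarrow\quad\beta\varphi(w)>0.\tag{3.1}$$
Otherwise, definable choice gives a definable curve $(w(t),\beta(t))$ of counterexamples with $\|w(t)\|=t$. For small $t>0$, the curve $w(t)$ is $C^1$ and lies in one stratum of Lemma 2.2, and $\beta(t)$ has constant sign. This sign is nonzero because the zero of $c_\varphi$ is isolated. By Lemma 2.2,
$$\frac d{dt}\varphi(w(t))=\beta(t)\langle w(t),w'(t)\rangle=\beta(t)t.$$
Hence $\varphi(w(t))$ has the sign of $\beta(t)$, a contradiction.

*Step 2.* We claim that, for small $r$, the sets $U_\pm=\{w\in B:\pm\varphi(w)>0\}$ are contractible.

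Apply Hardt's theorem to the norm on $\{\varphi<0\}$. For small $r$, it shows that the inclusion $U_-\cap B'\subset U_-$ is a homotopy equivalence for every smaller concentric closed ball $B'$.

Take $H$ as in (2.1) for $\varphi$ at $0$, with $\sigma>0$. Fix a small $t_0\in(0,r/2)$. Choose $B'$ of radius less than $t_0$ such that $\varphi<\sigma t_0$ on $B'$. Then $H$ is a homotopy in $U_-$ from the above inclusion to the restriction of $H(\cdot,t_0)$. Moreover, $H(\cdot,t_0)$ maps the whole ball $B'$ into $U_-$. Thus $U_-$ is nonempty and the inclusion is null-homotopic, so $U_-$ is contractible. The argument for $U_+$ uses $|d(-\varphi)|(0)>0$.

*Step 3.* Fix such an $r$. Choose $\tau\in(0,\varepsilon/2)$ so small that

- the sets $\{w\in B:\pm\varphi(w)\ge\tau\}$ are deformation retracts of $U_\pm$, and hence contractible;
- $\partial\varphi(w)\cap\mathbb Rw=\emptyset$ whenever $w\in\operatorname{bd}B$ and $|\varphi(w)|\le3\tau$.

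The first requirement can be met by Hardt's theorem for $\varphi$ on $U_\pm$. The second can be met by (3.1) and compactness.

Let $w\in B$ with $\varphi(w)\ne0$. By (3.1), the compact convex set $\varphi(w)\partial\varphi(w)$ misses the ray $\{\beta w:\beta\le0\}$. Separation, followed by a small perturbation, gives a vector having positive inner product with $w$ and with every element of that set. These conditions persist at nearby points.

Use such vectors near the compact set $B\cap\{|\varphi|\ge\tau/4\}$, and the radial field off that set. A partition of unity gives a smooth vector field $X$ near $B$ such that $X(w)=w$ near $0$, $\langle X(w),w\rangle>0$ on $B\setminus\{0\}$, and
$$\varphi(w)\langle\zeta,X(w)\rangle>0\qquad\text{for }w\in B,\ |\varphi(w)|\ge\tau/4,\ \zeta\in\partial\varphi(w).$$
By Lemma 2.1(c), for all small $\delta$ the function $g=\varphi^\delta$ has these properties:

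(i) $|g-\varphi|<\tau/4$ on $B$;

(ii) $g|_{\operatorname{bd}B}$ has no critical point at which $|g|\le2\tau$;

(iii) $g\,\langle\nabla g,X\rangle>0$ on $B\cap\{|g|\ge\tau/2\}$.

*Step 4.* Put
$$M=B\cap\{|g|\le\tau\},\qquad W_\pm=B\cap\{g=\pm\tau\},\qquad\Sigma=M\cap\operatorname{bd}B.$$
By (i)–(iii), $M$ is a manifold with corners that contains $0$ in its interior, and $g$ is a submersion on $\Sigma$. The field $X$ points strictly outward along every face of $M$, and all its backward orbits in $B$ tend to $0$. Each orbit starting on a small sphere about $0$ therefore crosses the rounded boundary of $M$ exactly once, and does so transversally. Hence the rounded manifold $M$ is diffeomorphic to a disc.

Let $Q_a=B\cap\{g\ge a\}$. By (ii) and (iii), neither $g|_B$ nor $g|_{\operatorname{bd}B}$ has a critical value in $[\tau/2,2\tau]$. Thus the inclusions $Q_{2\tau}\subset Q_\tau\subset Q_{\tau/2}$ are homotopy equivalences. By (i),
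$$Q_{2\tau}\subset B\cap\{\varphi\ge\tau\}\subset Q_{\tau/2},$$
and the middle set is contractible. It follows that $Q_\tau$ is contractible. The backward flow of $X$ gives a deformation retraction of $Q_\tau$ onto $W_+$. Hence $W_+$ is contractible, and the same holds for $W_-$.

*Step 5.* Lemma 2.3 gives $T:M\to[-\tau,\tau]$ without critical points, with $T=g$ on $\operatorname{bd}M$. Let $\tilde g=T$ on $M$ and $\tilde g=g$ elsewhere. This function is locally Lipschitz, and $|\tilde g-g|\le2\tau$. It is smooth with nonzero gradient at all points of $B\setminus\operatorname{bd}M$.

At a point of $\operatorname{bd}M$, its Clarke subdifferential lies in the segment joining $\nabla T$ and $\nabla g$. On $W_\pm$, these vectors are positive multiples of the same normal. On $\Sigma$, they have the same nonzero tangential component. In neither case does the segment contain $0$. □

We can now prove the main result.

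**Theorem 3.1** *Let $d\ne5$, and let $f:\mathbb R^d\to\mathbb R$ be admissible. There is a smoothing of $f$ by $C^\infty$ functions such that*
$$\mathcal L(f_k)=\operatorname{Crit}f.$$
*Its limit set is contained in the limit set of every other smoothing of $f$. For any one prescribed point $\bar w$, it can be chosen to satisfy also*
$$\frac{\kappa_d}{32}\,\sigma_f(\bar w)\le\liminf_{k\to\infty,\ w\to\bar w}\|\nabla f_k(w)\|\le\sigma_f(\bar w).\tag{3.2}$$

*Proof* By Theorem 2.1, it remains to bound the gradients from below on the open set $O=\{\sigma_f>0\}$. If $O$ is empty, mollification suffices.

Otherwise, choose nonempty compact semialgebraic sets $A_j$ with $A_j\subset\operatorname{int}A_{j+1}$ and union $O$. Put $\sigma_j=\min_{A_j}\sigma_f>0$. If $\bar w\in O$, take $A_1,A_2$ to be balls about $\bar w$, small enough that $\sigma_2\ge\sigma_f(\bar w)/2$. With $\kappa=\kappa_d$, define
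$$\lambda_1=\sigma_2/8,\qquad\lambda_j=\min\{2^{-j-2}\sigma_{j+1},\ \kappa\lambda_{j-1}/8\}\quad(j\ge2).$$
Then $\sum_{i>j}\lambda_i\le\kappa\lambda_j/4$.

Fix $k$, and let $D$ be a closed ball whose interior contains $A_k$ and $B(0,k+1)$. Take $\varepsilon\in(0,1/k)$ so small that the $\varepsilon$-neighbourhood of $A_j$ lies in $A_{j+1}$ for all $j\le k$.

*Step 1: roughening.* Write $f=\Gamma\circ\Phi$, and approximate $\Gamma$ by a polynomial in the $C^1$ norm on a large ball. This gives a definable locally Lipschitz function $\varphi_0$ with
$$|\varphi_0-f|\le\varepsilon,\qquad\operatorname{lip}(\varphi_0-f)\le\sigma_k/4\quad\text{on }D.$$
For $j=1,\dots,k$, apply Lemma 3.1, with dimension bound $d$, to $(\varphi_{j-1},A_j,\lambda_j,\varepsilon/k)$. Call the resulting function $\psi_j$, and put $\varphi_j=\varphi_{j-1}+\psi_j$. The union $E$ of the $k$ exceptional sets is $\varepsilon$-small.

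By Lemma 2.2, over a stratum of dimension $i$ the sets $\partial\varphi_k(w)$ have dimension at most $d-i$. The definable graph of $\partial\varphi_k$ therefore has dimension at most $d$; compare [26]. By the fibre dimension formula, the set $\{w:\zeta\in\partial\varphi_k(w)\}$ is finite for almost every $\zeta$. Choose such a $\zeta$ with
$$\|\zeta\|\le\tfrac14\min\{\sigma_k,\kappa\lambda_k\},\qquad|\langle\zeta,\cdot\rangle|\le\varepsilon\ \text{ on }D,$$
and put $\varphi=\varphi_k-\langle\zeta,\cdot\rangle$. Then $c_\varphi$ has finitely many zeros. Lemma 2.1(b) gives
$$c_\varphi>\kappa\lambda_j/2\quad\text{on }A_j\setminus E,\qquad j\le k.\tag{3.3}$$

Let $w\in A_k$. If $\psi_j$ does not vanish near $w$, then $w\in A_{j+1}$, so $\lambda_j\le2^{-j-2}\sigma_f(w)$. The polynomial approximation, the sum of the $\psi_j$ and the linear term thus each contribute at most $\sigma_f(w)/4$ to $\operatorname{lip}(\varphi-f)(w)$. Consequently,
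$$\sigma_\varphi\ge\sigma_f/4>0\quad\text{on }A_k.\tag{3.4}$$

*Step 2: removal.* By (3.3), the zeros of $c_\varphi$ in $A_k$ lie in $E$. By (3.4), Lemma 3.2 applies at each of them. Choose the corresponding balls pairwise disjoint and contained in $E$, and modify $\varphi^\delta$ in all of them with a common small $\delta$.

Outside the interiors of these balls, apply Lemma 2.1(c). For small $\delta$, the resulting function $\tilde g$ satisfies $c_{\tilde g}>0$ on all of $A_k$, and it satisfies (3.3) in place of $\varphi$. A second mollification gives a $C^\infty$ function $h$ with $|h-f|\le6\varepsilon$ on $D$ and
$$\nabla h\ne0\ \text{ on }A_k,\qquad\|\nabla h\|>\kappa\lambda_j/2\ \text{ on }A_j\setminus E\quad(j\le k).$$

*Step 3: shrinking.* Choose $\gamma\in(0,1)$ such that $\|\nabla h\|/\gamma>\kappa\lambda_1/2$ on $A_k$. The projection $J_i$ of $E$ onto the $i$th coordinate axis is a finite union of intervals of total length at most $2\varepsilon$. Choose smooth functions $\chi_i:\mathbb R\to\mathbb R$ with $\chi_i(0)=0$ and $\gamma\le\chi_i'\le1$, such that $\chi_i'=\gamma$ on $J_i$ and $\chi_i'=1$ outside a set of measure at most $3\varepsilon$.

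The map $S_k(w)=(\chi_1(w_1),\dots,\chi_d(w_d))$ is a diffeomorphism of $\mathbb R^d$, and $\|S_k(w)-w\|\le3\sqrt d\,\varepsilon$. Define
$$f_k=h\circ S_k^{-1}.$$
Then $\nabla h(w)=DS_k(w)\nabla f_k(S_k(w))$. We have $\|DS_k\|\le1$ everywhere and $DS_k=\gamma I$ on $E$. Therefore
$$\|\nabla f_k\|>\kappa\lambda_j/2\quad\text{on }S_k(A_j),\qquad j\le k.\tag{3.5}$$

Since $f$ is uniformly continuous on $D$, we have $|f_k-f|\le1/k$ on $B(0,k)$ if $\varepsilon$ was chosen small enough. Thus $\{f_k\}$ is a smoothing.

Every point of $O$ lies in some $\operatorname{int}A_j$. Since $S_k^{-1}$ tends uniformly to the identity, the set $S_k(A_j)$ contains a fixed neighbourhood of that point for all large $k$. The bound in (3.5) does not depend on $k$, so the point is not in $\mathcal L(f_k)$. Taking $j=1$ gives the lower bound in (3.2) when $\bar w\in O$; otherwise that bound is trivial. □

Subtracting linear functions identifies the gradients that no smoothing can avoid.

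**Corollary 3.1** *Let $d\ne5$, and let $f$ be admissible. A vector $\zeta$ is a cluster value of $\nabla f_k(w)$ as $k\to\infty$ and $w\to\bar w$, for every smoothing $\{f_k\}$ of $f$, if and only if $\bar w\in\operatorname{Crit}(f-\langle\zeta,\cdot\rangle)$.*

*Proof* Apply Theorems 2.1 and 3.1 to the admissible function $f-\langle\zeta,\cdot\rangle$. □

**Remark 3.1** In dimension five, the smooth relative h-cobordism theorem fails even for contractible manifolds [27]. We do not know whether Theorem 3.1 holds in that dimension. It does apply after adding a dummy variable, and the function $\hat f(w,t)=f(w)$ on $\mathbb R^6$ has $\operatorname{Crit}\hat f=\operatorname{Crit}f\times\mathbb R$.

## 4 Convergence of stationary points for the ERM model

We return to (1.1) and (1.2), with $d=2n+l$. Throughout this section, $\Omega$ is compact, and $F$ and $\nabla_wF$ are continuous on $\mathbb R^d\times\Omega$.

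Let $g$ and $g_k$ denote the first terms of (1.1) and (1.2). By the uniform law of large numbers [28], with probability one $g_k\to g$ and $\nabla g_k\to\nabla g$ uniformly on compact sets. On this event, $\{\theta_k\}$ is a smoothing of $\theta$.

We recall some facts for a single cone [3, 29]. The map $p_\mu$ applies
$$\pi_\mu(t)=\tfrac12\big(t+\sqrt{t^2+4\mu^2}\big)$$
to the spectral values $s_1\pm\|s_2\|$ of $s$ and keeps its spectral vectors. Put
$$\det u=u_1^2-\|u_2\|^2,\qquad P(u)=2uu^T-(\det u)\operatorname{diag}(1,-I).$$
For $u$ in the interior of the cone, $P(u)$ is positive definite and maps the cone onto itself. Moreover, $P(u^{1/2})^2=P(u)$ and $\det(P(u)a)=(\det u)^2\det a$. The derivative of $u\mapsto u^{-1}$ is $-P(u)^{-1}$.

If $\mu>0$ and $u=p_\mu(s)$, then $s=u-\mu^2u^{-1}$. Hence
$$Dp_\mu(s)=\big(I+P(u/\mu)^{-1}\big)^{-1}.\tag{4.1}$$
In particular, $Dp_\mu$ is symmetric and has norm at most one.

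**Definition 4.1** A function $q$ on a Euclidean space $V$ is *linked* if there are a homeomorphism $\Psi$ of $V$ and an orthogonal decomposition $V=V_-\oplus V_+$ such that $q\circ\Psi\le0$ on $V_-$ and $q\circ\Psi\ge0$ on $V_+$.

Quadratic forms are linked. So are functions of one sign that vanish at $0$, and sums of linked functions of separate variables.

**Lemma 4.1** *Let $f$ be locally Lipschitz and directionally differentiable at $\bar w$. If $q=f'(\bar w;\cdot)$ is linked, then $|df|(\bar w)=|d(-f)|(\bar w)=0$.*

*Proof* Suppose that $H$ satisfies (2.1) with $\sigma>0$. Let $D$ be the closed unit ball of $V_-$. Choose $t>0$ such that $\|\Psi^{-1}(h)-v\|\le1$ whenever $v\in D$ and $\|h-\Psi(v)\|\le t$. For small $\varepsilon>0$, put
$$h(v)=\varepsilon^{-1}\big(H(\bar w+\varepsilon\Psi(v),\varepsilon t)-\bar w\big),\qquad v\in D.$$
Then $\|h(v)-\Psi(v)\|\le t$. Since $f$ is locally Lipschitz, its difference quotients converge to $q$ uniformly on bounded sets. For small $\varepsilon$, we thus have
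$$q(h(v))\le q(\Psi(v))-\sigma t/2<0\qquad(v\in D).$$
Let $\Pi$ be the orthogonal projection onto $V_-$. The map $v\mapsto\Pi(v-\Psi^{-1}(h(v)))$ sends $D$ into itself, so it has a fixed point by Brouwer's theorem. At this point $\Psi^{-1}(h(v))\in V_+$, whence $q(h(v))\ge0$. This is a contradiction. The same argument applies to $-f$. □

**Theorem 4.1** *Under the assumptions of this section, in every dimension and with probability one,*
$$\mathcal L(\theta_k)=\operatorname{Crit}\theta=\{w:\ |d\theta|(w)=0\}.$$
*In particular, the limit set of (1.2) is contained in that of every smoothing of $\theta$.*

*Proof* We work on the event described above. By Theorem 2.1, it suffices to show that both weak slopes vanish at each $\bar w\in\mathcal L(\theta_k)$. Along a subsequence, take $w^k\to\bar w$ with $\nabla\theta_k(w^k)\to0$.

Use the linear coordinates $(x,s,z)$, where $s=x-y$. This does not affect the vanishing of a weak slope. Put
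$$\rho=2\phi_0(\bar x,\bar y),\qquad b=\nabla_sg(\bar w),\qquad b^k=Dp_{\mu_k}(s^k)\rho.$$
Since $\|Dp_\mu\|\le1$, passing to the limit in $\nabla\theta_k(w^k)$ gives
$$\nabla_xg(\bar w)+\rho=0,\qquad\nabla_zg(\bar w)=0,\qquad b^k\to b.$$
The directional derivative of $\theta$ at $\bar w$ therefore depends only on the $s$-component $h$ of the direction. It equals $\sum_iq_i(h_i)$, where $i$ runs over the cones and
$$q_i(h_i)=\langle b_i,h_i\rangle-\langle\rho_i,p_0'(\bar s_i;h_i)\rangle.$$
We examine one block and omit its index.

*Case 1: no spectral value of $\bar s$ is zero.* Then $p_\mu(s)$ is smooth in $(s,\mu)$ near $(\bar s,0)$. Hence $b=Dp_0(\bar s)\rho$ and $q=0$.

*Case 2: $\bar s\ne0$, and one spectral value $\lambda(s)$ vanishes at $\bar s$.* The spectral values and vectors are smooth near $\bar s$. Thus
$$\langle\rho,p_\mu(s)\rangle=\pi_\mu(\lambda(s))\beta(s)+R(s,\mu),$$
with $\beta$ smooth near $\bar s$ and $R$ smooth near $(\bar s,0)$. Along a subsequence, $\pi_{\mu_k}'(\lambda(s^k))\to\alpha\in[0,1]$. It follows that
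$$q(h)=\beta(\bar s)\big(\alpha t-\max\{t,0\}\big),\qquad t=\langle\nabla\lambda(\bar s),h\rangle.$$
This function has one sign, so it is linked.

*Case 3: $\bar s=0$.* Here $p_0'(0;h)=h_+$. Replace $b$ by $b^k$ in $q$, and put $a^k=\rho-b^k$. The resulting function is
$$q^k(h)=-\langle a^k,h_+\rangle-\langle b^k,h_-\rangle.$$
By (4.1),
$$b^k=P(v^k)a^k,\qquad v^k=p_{\mu_k}(s^k)/\mu_k.\tag{4.2}$$
Put $Q=P((v^k)^{1/2})$, so that $Qa^k=Q^{-1}b^k$. Define
$$\Psi(t)=Q(t_+)^2-Q^{-1}(t_-)^2.$$
The vectors $Q(t_+)^2$ and $Q^{-1}(t_-)^2$ are orthogonal elements of the cone, so they equal $\Psi(t)_+$ and $\Psi(t)_-$. The map $\Psi$ is a homeomorphism, with inverse $h\mapsto(Q^{-1}h_+)^{1/2}-(Qh_-)^{1/2}$. Moreover,
$$q^k(\Psi(t))=-\langle Qa^k,(t_+)^2+(t_-)^2\rangle=-\langle Qa^k,t\circ t\rangle.$$
This is a quadratic form in $t$, so $q^k$ is linked.

For each $k$, the function
$$\theta+\sum_{i:\ \bar s_i=0}\langle b_i^k-b_i,s_i\rangle$$
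therefore has a linked directional derivative at $\bar w$. By Lemma 4.1, both of its weak slopes vanish there. Letting $k\to\infty$ and using Lemma 2.1(b) gives the same conclusion for $\theta$. □

## 5 Examples

The first example shows that Theorem 4.1 is strictly stronger than convergence to weak stationary points.

**Example 5.1** Let $\mathcal K=\mathcal K^3$ and $l=0$. Take
$$F(x,y,\xi)=Mx+\xi-y,\qquad M=\begin{pmatrix}1&0&0\\0&0&-1\\0&-1&0\end{pmatrix},$$
where $\xi$ is uniform on a cube centred at $(0,11,9)$. At $\bar x=\bar y=(0,4,4)$, the mean of $F$ is $r=(0,3,1)$, and $\phi_0=\bar x$. The chain rule gives
$$\tfrac12\partial\theta(\bar x,\bar y)=\{(M^Tr+(I-J)\bar x,\ -r+J\bar x):\ J\in\partial p_0(0)\}.$$
At positive multiples of $(\beta,\omega)$, with $|\beta|<1$ and $\|\omega\|=1$, the Jacobian of $p_0$ is
$$\frac12\begin{pmatrix}1&\omega^T\\ \omega&(1+\beta)I-\beta\omega\omega^T\end{pmatrix}.$$
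Average its four limits for $\omega=\pm(1,0)$, $\beta\to-1$ and for $\omega=\pm(0,1)$, $\beta\to1$. This gives $J=\operatorname{diag}(\frac12,\frac34,\frac14)\in\partial p_0(0)$. With this $J$, both components above vanish. Thus $(\bar x,\bar y)$ is weak stationary.

Suppose that it belonged to $\mathcal L(\theta_k)$. In the proof of Theorem 4.1, we would have $b^k\to(0,6,2)$ and $a^k\to(0,2,6)$. For large $k$ we have $\det a^k<0$, so (4.2) implies
$$\langle a^k,b^k\rangle=2\langle v^k,a^k\rangle^2-\det v^k\det a^k\ge\sqrt{\det a^k\det b^k}.$$
In the limit this reads $24\ge40$. Hence, with probability one, this weak stationary point is not a limit of even approximate stationary points of (1.2).

The second example shows that $\sigma_f$ cannot be replaced by a single weak slope in Theorem 3.1. It rests on a construction of Newman [30].

**Example 5.2** Let $d\ge6$. Take a finite two-dimensional complex $Y$ with the homology of a point and nontrivial fundamental group, such as a spine of the punctured Poincaré homology sphere. Embed $Y$ as a full subcomplex of a triangulation of the sphere $S=\operatorname{bd}[-1,1]^d$. The complement $S\setminus Y$ is acyclic by Alexander duality and simply connected by general position. It is therefore contractible.

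Let $f$ be linear on the cone over each simplex, with value $-1$ at the vertices of $Y$ and $1$ at the other vertices. Then $\{f<0\}$ is homotopy equivalent to $Y$. The argument of Step 2 in Lemma 3.2 shows that $|df|(0)=0$.

In contrast, every set $\{f>a\}$ is contractible. For $a\ge0$ it is homotopy equivalent to $S\setminus Y$, and for $a<0$ it is star-shaped.

Near any $w\ne0$, the function $f$ increases at rate one in the direction $f(v)v$, where $v$ is a vertex of the simplex whose open cone contains $w$. A partition of unity gives a bounded smooth vector field on $\mathbb R^d\setminus\{0\}$ with this property. Its time-three map $\Theta$ is defined outside the interior of a large cube and satisfies $f\circ\Theta=f+3$.

Triangulate this cube so that $f$ varies by at most one on each simplex. By induction over skeleta, extend $\Theta$ continuously so that each simplex $\Delta$ is mapped into the contractible set $\{f>\min_\Delta f+2\}$. Then $f\circ\Theta\ge f+1$ everywhere, and $\|\Theta(w)-w\|\le L$ for some $L>0$. The deformation
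$$H(w,t)=(t/L)\,\Theta(Lw/t),\qquad H(w,0)=w,$$
shows that $|d(-f)|(0)\ge1/L$.

Thus the piecewise linear function $-f$ has positive weak slope at $0$. Nevertheless, by Theorem 2.1, the origin lies in the limit set of every smoothing of $-f$.

## 6 Results and discussion

For admissible functions in dimension $d\ne5$, there is a smallest possible limit set of a smoothing method. It consists of the points where the weak slope of the function or of its negative vanishes. For the ERM model with $C^1$ data and compact sample space, the smoothing sample average approximation method of [1] attains this set in every dimension, with probability one. Its guarantee is therefore stronger than weak stationarity, and no other smoothing has a smaller limit set.

Theorem 3.1 provides neither an algorithm nor a uniform Lipschitz bound on the approximating functions. We leave open whether such a bound can be imposed, whether the theorem holds for $d=5$, and whether it extends to all locally Lipschitz functions.
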